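# Cost-preserving rounding for scheduling splittable jobs on unrelated machines

Claude

*Autonomous unpublished manuscript*

**Abstract** Shmoys and Tardos showed that the 2-approximation for makespan minimization on unrelated machines can respect a budget on assignment costs exactly. We ask whether a budget can still be respected when jobs may be split and every part requires a setup that takes time and costs money. Correa et al. introduced four LP relaxations for the problem without costs. With a budget, three of them have unbounded integrality gap. We prove that the fourth, the job configuration LP, has constant gap. Given that a schedule of makespan $C^*$ and setup cost $B$ exists, our deterministic polynomial time algorithm finds one of makespan at most $(7+\varepsilon)C^*$ and setup cost at most $B$. A nonconstructive argument based on determinants bounds the gap by $4.68$. Finally, we show that the gap is at least $2.002$ even without costs, so this LP cannot recover the factor 2 known for unsplittable jobs.

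**Mathematics Subject Classification** Primary 90B35 · 68W25; Secondary 90C10

## 1 Introduction

Lenstra et al. [11] gave a 2-approximation algorithm for $R||C_{\max}$, the problem of minimizing the makespan on unrelated machines. If assigning a job to a machine also has a cost, one wants a short schedule within a given budget. Lin and Vitter [12] obtained a constant factor for the makespan while exceeding the budget by a factor $1+\varepsilon$, but their constant grows as $\varepsilon$ tends to zero. Shmoys and Tardos [17] removed this trade-off and achieved the factor 2 without exceeding the budget.

Correa et al. [7] extended $R||C_{\max}$ to splittable jobs with setup times. They remark that setups also cause expenses in practice, but their model does not include them. We add these expenses and ask whether the theorem of Shmoys and Tardos has an analogue.

An instance consists of a set $M$ of $m$ machines and a set $J$ of $n$ jobs. For $i\in M$ and $j\in J$ there are a *processing time* $p_{ij}$, a *setup time* $s_{ij}$ and a *setup cost* $c_{ij}$, all nonnegative rationals. An infinite setup time forbids a pair. A *schedule* is a vector $x\in[0,1]^{M\times J}$ with $\sum_i x_{ij}=1$ for every job $j$. Its *makespan* and *cost* are
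$$\max_{i\in M}\sum_{j:x_{ij}>0}(s_{ij}+p_{ij}x_{ij})\qquad\text{and}\qquad\sum_{ij:x_{ij}>0}c_{ij}.$$
We are also given a target makespan $C^*>0$ and a budget $B$. The *integrality gap* of a relaxation is the infimum of all $\beta$ with the following property: whenever the relaxation is feasible for $C^*$ and $B$, some schedule has makespan at most $\beta C^*$ and cost at most $B$.

**Related work** Without costs, Correa et al. [7] prove that the assignment relaxation [LST] has gap 3. A strengthening $[\mathrm{LST}_{\mathrm{strong}}]$ and the machine configuration LP [MCLP] both have gap $1+\phi\approx2.618$, and the former yields a $(1+\phi+\varepsilon)$-approximation. They also introduce the job configuration LP [CLP] and leave its gap open. It is at most $1+\phi$, and the lower bound of 2 is inherited from $R||C_{\max}$.

For the related model of malleable jobs [9], Chen [6] studies the analogous configuration LP and also obtains a lower bound of 2. Azar et al. [2] show that, under the Almost-Exponential Time Hypothesis, even $R||C_{\max}$ has no polynomial time $(2-\varepsilon)$-approximation.

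Rounding [CLP] requires choosing one configuration per job and then sharing the machines among the chosen configurations. Similar tasks arise in max-min allocation. See [3] for a rounding with doubly logarithmic loss, [8, Lemma 4.3] for one with constant loss, and [15] for rounding under a budget. We are not aware of an earlier constant factor guarantee for splittable jobs on unrelated machines that respects a budget on setup costs.

**Our contribution** In Sect. 2 we observe that [LST], $[\mathrm{LST}_{\mathrm{strong}}]$ and [MCLP] all have unbounded gap once there is a budget. Our main result is that the gap of [CLP] remains constant. With costs, job configurations are therefore stronger than machine configurations by an unbounded factor in the worst case.

In Sect. 3 we give a deterministic polynomial time algorithm that meets the budget and has makespan at most $(7+\varepsilon)C^*$. It divides the LP solution into two halves. One half is rounded to a complete schedule, and the other to a distribution over partial schedules that overrides each job with probability exactly $1/2$. The algorithm can also respect a bound on the number of machines used by each job.

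In Sect. 4 we bound the gap by $4.68$. We prove more generally that every solution of [CLP] is a convex combination of choices of one configuration per job, each of which can be turned into a schedule of makespan at most $4.68\,C^*$ without additional setups. This proof does not give a polynomial time algorithm.

In Sect. 5 we show that the factor 2 of Shmoys and Tardos is unattainable with [CLP]. Its gap is at least $2.002$ even if all costs are zero. This improves the lower bound in the open problem of [7]. We do not improve their upper bound for the problem without costs, and we do not determine the exact gap in either setting.

## 2 LP relaxations with a budget

### 2.1 Assignment and machine configuration LPs

The relaxation [LST] can be written with variables $0\le x_{ij}\le y_{ij}\le1$, where $y_{ij}$ represents the setup. It requires $\sum_i x_{ij}=1$ for every job, $\sum_j(p_{ij}x_{ij}+s_{ij}y_{ij})\le C^*$ for every machine, and $x_{ij}=0$ if $s_{ij}>C^*$. The relaxation $[\mathrm{LST}_{\mathrm{strong}}]$ adds $p_{ij}x_{ij}\le(C^*-s_{ij})y_{ij}$ whenever $s_{ij}<C^*$. In both, the budget constraint is $\sum_{ij}c_{ij}y_{ij}\le B$.

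In [MCLP], each machine has a probability distribution over the vectors of job fractions that it can process in time $C^*$. Every job must be completed in expectation, and the expected cost must be at most $B$.

All three share the familiar weakness of the natural LP for knapsack cover [5].

**Theorem 1** *With setup costs, the integrality gaps of* [LST], $[\mathrm{LST}_{\mathrm{strong}}]$ *and* [MCLP] *are unbounded.*

*Proof* Take $k$ jobs, each of which can use only two private machines, both with setup time 0. The slow machine has processing time $k$ and cost 0. The fast machine has processing time 1 and cost 1. Let $C^*=1$ and $B=k-1$.

Set $x_{ij}=1/k$ and $y_{ij}=1$ on slow machines, and $x_{ij}=y_{ij}=1-1/k$ on fast machines. This is feasible for the first two relaxations. For [MCLP], let each slow machine always process a fraction $1/k$ of its job, and let each fast machine process its whole job with probability $1-1/k$.

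A schedule of cost at most $k-1$ leaves some fast machine unused, and so has makespan at least $k$. □

### 2.2 The job configuration LP

A *configuration* $f$ of job $j$ is a vector $x^f\in[0,1]^M$ with $\sum_i x_i^f=1$. Let $S_f$ be its support. Its cost is $c_f=\sum_{i\in S_f}c_{ij}$. It takes time $t_i^f=s_{ij}+p_{ij}x_i^f$ on $i\in S_f$, and $t_i^f=0$ elsewhere. Let $\mathcal F_j$ be the set of configurations of $j$ with $t_i^f\le C^*$ for all $i$. Configurations of different jobs are regarded as distinct.

For a finitely supported vector $\lambda\ge0$ indexed by configurations, write
$$L_i(\lambda)=\sum_f\lambda_ft_i^f,\qquad c(\lambda)=\sum_f\lambda_fc_f .$$
The job configuration LP of [7], with the budget added, is
$$
\begin{aligned}
\text{[CLP]:}\qquad \sum_{f\in\mathcal F_j}\lambda_f&=1&&\text{for all }j\in J,\\
L_i(\lambda)&\le C^*&&\text{for all }i\in M,\\
c(\lambda)&\le B,\qquad\lambda\ge0 .
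\end{aligned}
$$
The discretization of [7, Sect. 6.2] solves this LP with no error in the cost.

**Lemma 1** *Let $0<\eta<1$. In time polynomial in the input size and $1/\eta$, one can either conclude that* [CLP] *is infeasible for $C^*$ and $B$, or find a solution for $C^*/(1-\eta)$ and $B$.*

*Proof* Let $N=\lceil m/\eta\rceil$. A *discrete configuration* is a nonnegative vector of multiples of $1/N$ whose sum lies in $[1-\eta,1]$ and which takes time at most $C^*$ on every machine. Rounding a configuration down gives a discrete one and increases neither times nor cost. We minimize $c(\lambda)$ over discrete configurations, subject to the job and machine constraints.

The dual constraints are $z_j\le c_f+\sum_i\delta_it_i^f$, with $\delta\ge0$. The right-hand side is a sum of one term per machine. It can be minimized exactly by a dynamic program that scans the machines and records how many units $1/N$ have been assigned. By the equivalence of separation and optimization [10], we can detect infeasibility or find an optimal solution of polynomial support.

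If there is no solution of cost at most $B$, then [CLP] is infeasible. Otherwise we scale each discrete configuration in the support to sum 1. This preserves its cost and multiplies its times by at most $1/(1-\eta)$. □

Both of our roundings give a job more time on some machines of a configuration and less on others. Despite the setup times, one linear inequality suffices to guarantee that the job is completed.

**Lemma 2** *For every configuration $f$ of a job $j$ one can compute a probability vector $w^f$ supported in $S_f$ with the following property. If $\kappa\in\mathbb R_+^M$ satisfies*
$$\sum_i w_i^f\kappa_i\ge1,\tag{1}$$
*then $j$ can be completed on a subset of $S_f$, using time at most $\kappa_it_i^f$ on each machine $i$, setups included.*

*Proof* If $p_{ij}=0$ for some $i\in S_f$, let $w^f$ be the unit vector of this machine. Then $\kappa_i\ge1$, and the whole job can be processed on $i$ in time $s_{ij}=t_i^f$.

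Otherwise put
$$W=\sum_{i\in S_f}\frac{t_i^f}{p_{ij}}=1+\sum_{i\in S_f}\frac{s_{ij}}{p_{ij}},\qquad w_i^f=\frac{t_i^f}{Wp_{ij}}\quad\text{for }i\in S_f .$$
In time $\kappa_it_i^f$, machine $i$ can process a fraction $\max\{0,\kappa_it_i^f-s_{ij}\}/p_{ij}$ of the job. These fractions sum to at least $W\sum_iw_i^f\kappa_i-(W-1)\ge1$. We scale them to sum 1 and omit the machines whose fraction is zero. □

The job then costs at most $c_f$, since it uses only machines in $S_f$.

## 3 A $(7+\varepsilon)$-approximation algorithm within the budget

Let $\lambda$ be a solution of [CLP], and scale time so that $C^*=1$. A configuration is *concentrated* if $x_i^f\ge1/2$ for some machine $i$, and *spread* otherwise. For each job, one of these two types has total weight at least $1/2$. We may therefore write
$$\lambda=\mu+\nu,\qquad\mu,\nu\ge0,\qquad\sum_{f\in\mathcal F_j}\mu_f=\sum_{f\in\mathcal F_j}\nu_f=\frac12\quad\text{for all }j,\tag{2}$$
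where, for each job, all its configurations in the support of $\nu$ have the same type. We call the job concentrated or spread accordingly.

**A complete schedule** We round $\nu$ by bipartite matching. On the machine side we use the slots of Shmoys and Tardos [17], and on the job side their counterpart for covering constraints, as in [4].

**Lemma 3** *One can compute in polynomial time a schedule of cost at most $2c(\nu)$ in which every machine $i$ has load at most $4L_i(\nu)+2$.*

*Proof* We create *pieces* from each configuration $f\in\mathcal F_j$ with $\nu_f>0$. If $j$ is concentrated, we create a single piece, on a machine $i$ with $x_i^f\ge1/2$. If $j$ is spread, we create one piece on every $i\in S_f$. The piece on machine $i$ has

- weight $2\nu_f$,
- value $2x_i^f$,
- size $s_{ij}+2p_{ij}x_i^f\le2t_i^f\le2$,
- cost $c_{ij}$.

The pieces of a concentrated job have total weight 1, and each has value at least 1. The pieces of a spread job have total weighted value 2, and each has value less than 1. The total weighted size on machine $i$ is at most $4L_i(\nu)$, and the total weighted cost is at most $2c(\nu)$.

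Sort the pieces of each job by nonincreasing value and cut the sequence into *slots* of weight 1, except that the last slot may be lighter. A piece that crosses a boundary is replaced by copies that share its weight. Then do the same with the pieces of each machine, sorted by nonincreasing size. Call a slot *full* if it has weight 1.

Each piece is now an edge between a job slot and a machine slot. The weights form a fractional matching that covers all full job slots. By integrality of the bipartite matching polytope, we can compute a matching of cost at most $2c(\nu)$ that covers these slots. We discard its edges at job slots that are not full.

On a machine, the piece matched in slot $r+1$ is no larger than the total weighted size of slot $r$. The piece in the first slot has size at most 2. Hence the matched sizes on machine $i$ sum to at most $4L_i(\nu)+2$.

A concentrated job receives a piece of value at least 1. For a spread job, the piece matched in a full slot $r$ has at least the total weighted value of slot $r+1$. The first slot has weighted value at most 1, so the job receives value at least $2-1=1$.

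Finally, merge pieces of the same job on the same machine, and scale the values of each job down to sum 1. Neither step increases a load or the cost. □

**Partial schedules** For $\mu$ we build a convex combination one configuration at a time, in the manner of iterative packing [14]. Since each job has to appear in only half of the combination, we can choose where to insert it.

A *list* is a sequence of configurations of distinct jobs. We *realize* a list by scheduling each of these jobs on a subset of the machines of its configuration.

**Lemma 4** *One can compute in polynomial time a probability distribution over lists in which each configuration $f$ appears with probability exactly $\mu_f$. Each of these lists can be realized in polynomial time with load at most $4L_i(\mu)+1$ on every machine $i$.*

*Proof* Let $U_i=4L_i(\mu)+1$. For a list, let $P_i$ be the sum of $t_i^g$ over its configurations $g$. We say that $f\in\mathcal F_j$ *fits* the list if $j$ does not occur in it and
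$$\sum_iw_i^f\,\frac{2P_i+1}{U_i}\le1.\tag{3}$$

Start with the empty list, with probability 1, and process the configurations in the support of $\mu$ in any order. No configuration $g$ will ever appear with probability more than $\mu_g$, so $\mathbb E[P_i]\le L_i(\mu)$ throughout.

Suppose that the current configuration $f\in\mathcal F_j$ appears with probability less than $\mu_f$. By (2), the lists without $j$ have total probability at least $1/2$. Conditioned on these lists, the expectation of $P_i$ is at most $2L_i(\mu)$. The conditional expectation of the left-hand side of (3) is therefore at most 1, so $f$ fits some list of positive probability.

Append $f$ to this list. If that would make the probability of $f$ exceed $\mu_f$, first split the list into two copies, and append $f$ only to a copy that has exactly the missing probability. Repeat until $f$ has probability $\mu_f$. Each configuration causes at most one split and is appended to each list at most once. Thus the construction takes polynomial time.

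It remains to realize a list. On machine $i$, lay out intervals of lengths $t_i^f$ consecutively from 0, in the order of the list. The interval of $f$ is $[P_i,P_i+t_i^f]$, where the numbers $P_i$ are those for which $f$ satisfied (3). Define
$$h_i(z)=\max\{0,\,2-2z/U_i\}.$$
Let $\kappa_i^f$ be the average of $h_i$ over the interval of $f$, or $h_i(P_i)$ if the interval has length zero. Then
$$\sum_f\kappa_i^ft_i^f\le\int_0^\infty h_i(z)\,dz=U_i .$$
Moreover, since $t_i^f\le1$,
$$\kappa_i^f\ge2-\frac{2P_i+t_i^f}{U_i}\ge2-\frac{2P_i+1}{U_i}.$$
Together with (3) this gives (1), and Lemma 2 applies to every configuration of the list. □

The two roundings are combined as follows.

**Algorithm 1** Rounding($\lambda$)

1. Write $\lambda=\mu+\nu$ as in (2).
2. Compute the schedule of Lemma 3 and the lists of Lemma 4.
3. For each list, form a candidate schedule: jobs in the list are scheduled as in its realization, and all other jobs as in Lemma 3.
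4. Return the cheapest candidate.

**Theorem 2** *For every $\varepsilon>0$ there is a deterministic algorithm that either correctly reports that no schedule has makespan at most $C^*$ and cost at most $B$, or returns a schedule of makespan at most $(7+\varepsilon)C^*$ and cost at most $B$. Its running time is polynomial in the input size and $1/\varepsilon$.*

*Proof* Apply Lemma 1 with $\eta=\varepsilon/(7+\varepsilon)$, so that $7/(1-\eta)=7+\varepsilon$. If [CLP] is infeasible, the required schedule does not exist. Otherwise we obtain a solution $\lambda$. Scale its target makespan to 1 and run Algorithm 1.

In every candidate, the load of machine $i$ is at most
$$\big(4L_i(\nu)+2\big)+\big(4L_i(\mu)+1\big)=4L_i(\lambda)+3\le7 .$$

Let $b_j$ be the cost of job $j$ in the schedule of Lemma 3. Each job is absent from the random list with probability exactly $1/2$. The expected cost of the corresponding candidate is therefore at most
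$$\frac12\sum_jb_j+\sum_f\mu_fc_f\le c(\nu)+c(\mu)=c(\lambda)\le B .$$
Hence the cheapest candidate meets the budget. □

*Remark 1* Theorem 2 also holds if each job $j$ may use at most $k_j$ machines. Restrict $\mathcal F_j$ accordingly, and let the dynamic program in Lemma 1 count the machines used. In Lemma 3 the pieces of $j$ then have total weight at most $k_j$, so $j$ has at most $k_j$ full slots. In Lemma 4 it uses a subset of the machines of one configuration.

## 4 An upper bound of 4.68 on the integrality gap

We now round all of $\lambda$ at once. Again let $C^*=1$, and consider only configurations in the support of $\lambda$. A *selection* for a set $H\subseteq J$ consists of one configuration for each job in $H$. We realize selections in the same sense as lists.

The proof weights each selection by a determinant, an idea suggested by the expected characteristic polynomials of Marcus et al. [13]. Because our matrices are nonnegative, an inductive count in the style of Rosenfeld [16] and Wanless and Wood [18] can take the place of interlacing. This count gives two-sided bounds on the probability of each configuration, which is what we need to control the cost.

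Fix
$$\theta=3.68,\qquad\psi=9/7.$$
For configurations $f$ and $g$ of different jobs define
$$a(f,g)=\frac1\theta\sum_iw_i^ft_i^g,$$
and put $a(f,g)=0$ if they belong to the same job. Since $w^f$ is a probability vector, the bounds $t_i^g\le1$ and $L_i(\lambda)\le1$ give
$$a(f,g)\le\frac1\theta,\qquad\sum_g\lambda_g\,a(f,g)\le\frac1\theta.\tag{4}$$

For a selection $\sigma$, let $A_\sigma$ be the matrix $(a(f,g))_{f,g\in\sigma}$.

**Definition 1** A selection $\sigma$ is *stable* if there is a vector $u>0$ with $A_\sigma u<u$ in every coordinate. The empty selection is stable.

**Lemma 5** *A stable selection can be realized with makespan at most $1+\theta$.*

*Proof* Let $u$ be as in Definition 1, and put $\pi_i=\eta+\sum_{g\in\sigma}u_gt_i^g$ for a small $\eta>0$. For every $f\in\sigma$,
$$\sum_iw_i^f\pi_i\le\eta+u_f+\theta(A_\sigma u)_f\le(1+\theta)u_f,$$
provided $\eta$ is small enough. Set $\kappa_i^f=(1+\theta)u_f/\pi_i$. Then $\sum_{f\in\sigma}\kappa_i^ft_i^f\le1+\theta$ on every machine. By convexity of $z\mapsto1/z$,
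$$\sum_iw_i^f\kappa_i^f\ge\frac{(1+\theta)u_f}{\sum_iw_i^f\pi_i}\ge1 .$$
The claim follows from Lemma 2. □

Subsets of a stable selection are stable. If $\sigma$ is stable, then $A_\sigma$ has spectral radius less than 1. Consequently $\det(I-A_\sigma)>0$ and $(I-A_\sigma)^{-1}=\sum_{k\ge0}A_\sigma^k$ is nonnegative. Define
$$D(\sigma)=\begin{cases}\det(I-A_\sigma)&\text{if }\sigma\text{ is stable},\\0&\text{otherwise},\end{cases}$$
with $D(\emptyset)=1$. For $k\ge1$ abbreviate
$$a(f;g_1,\dots,g_k)=a(f,g_1)\,a(g_1,g_2)\cdots a(g_k,f).$$

**Lemma 6** *If $f$ is a configuration of a job that does not occur in the selection $\sigma$, then*
$$0\le D(\sigma)-D(\sigma\cup\{f\})\le\sum_{k\ge1}\ \sum_{g_1,\dots,g_k}a(f;g_1,\dots,g_k)\,D(\sigma\setminus\{g_1,\dots,g_k\}),$$
*where the inner sum is over sequences of distinct elements of $\sigma$.*

*Proof* If $\sigma$ is not stable, the difference in the middle is zero and the claim holds. Suppose that $\sigma$ is stable, and let $\Sigma$ denote the right-hand side. Expand $\det(I-A_{\sigma\cup\{f\}})$ over permutations, grouped by the cycle that contains $f$. The fixed point contributes $D(\sigma)$. A cycle of length $k+1\ge2$ has sign $(-1)^k$, and its entries contribute a further sign $(-1)^{k+1}$. All subsets of $\sigma$ are stable, so
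$$\det(I-A_{\sigma\cup\{f\}})=D(\sigma)-\Sigma.\tag{5}$$

If this number is at most 0, then $\sigma\cup\{f\}$ is not stable. The difference in the lemma is then $D(\sigma)$, and $D(\sigma)\le\Sigma$.

Suppose instead that it is positive. Write $R=(I-A_\sigma)^{-1}$, $b=(a(g,f))_{g\in\sigma}$ and $d=(a(f,g))_{g\in\sigma}$. The Schur complement $\Delta=1-d^{\mathsf T}Rb$ equals the determinant in (5) divided by $D(\sigma)$, so it is positive. Hence
$$(I-A_{\sigma\cup\{f\}})^{-1}=\begin{pmatrix}R+Rbd^{\mathsf T}R/\Delta&Rb/\Delta\\ d^{\mathsf T}R/\Delta&1/\Delta\end{pmatrix}$$
is nonnegative. Its product $u$ with the all-ones vector satisfies $u\ge0$ and $u=\mathbf 1+A_{\sigma\cup\{f\}}u$. Thus $\sigma\cup\{f\}$ is stable, and by (5) the difference in the lemma equals $\Sigma\ge0$. □

Let $q$ be any weights with $\lambda_f\le q_f\le\psi\lambda_f$, and write $q(\sigma)=\prod_{f\in\sigma}q_f$. For $H\subseteq J$ and a configuration $f$ of a job outside $H$, define
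$$Z(H)=\sum_\sigma q(\sigma)D(\sigma),\qquad Z(H,f)=\sum_\sigma q(\sigma)D(\sigma\cup\{f\}),$$
where both sums are over the selections for $H$.

**Lemma 7** *For all such $H$ and $f$,*
$$Z(H)/\psi\le Z(H,f)\le Z(H).$$
*Moreover, $Z(J)>0$.*

*Proof* The upper bound follows from Lemma 6. We prove the lower bound by induction on $|H|$.

If it holds for a set $H'$, then for every $j\notin H'$,
$$Z(H'\cup\{j\})=\sum_{f\in\mathcal F_j}q_fZ(H',f)\ge Z(H')/\psi.\tag{6}$$
By the induction hypothesis, removing $k$ jobs from $H$ therefore multiplies $Z(H)$ by at most $\psi^k$.

Multiply the inequality of Lemma 6 by $q(\sigma)$ and sum over all selections for $H$. A sequence $g_1,\dots,g_k$ of configurations of distinct jobs $j_1,\dots,j_k\in H$ contributes
$$q_{g_1}\cdots q_{g_k}\,a(f;g_1,\dots,g_k)\,Z(H\setminus\{j_1,\dots,j_k\}).$$
Using $q\le\psi\lambda$ and extending the sum to all sequences, we obtain
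$$Z(H)-Z(H,f)\le Z(H)\sum_{k\ge1}\psi^{2k}\sum_{g_1,\dots,g_k}\lambda_{g_1}\cdots\lambda_{g_k}\,a(f;g_1,\dots,g_k).$$

In the inner sum, bound $a(g_k,f)$ by $1/\theta$. Then sum over $g_k,g_{k-1},\dots,g_1$ in this order, applying (4) each time. The inner sum is at most $\theta^{-(k+1)}$. Finally,
$$\sum_{k\ge1}\frac{\psi^{2k}}{\theta^{k+1}}=\frac{\psi^2}{\theta(\theta-\psi^2)}=\frac{50625}{228436}<\frac29=1-\frac1\psi .$$
This proves the lower bound. Repeated use of (6) gives $Z(J)\ge\psi^{-n}Z(\emptyset)>0$. □

The determinant thus distorts the relative weights of a job's configurations by a factor of at most $\psi$. We offset this distortion by favoring the cheap configurations by the same factor. The resulting theorem has the same form as the theorem of Aharoni et al. [1] on weighted independent transversals.

**Theorem 3** *Every solution $\lambda$ of* [CLP] *is a convex combination of incidence vectors of selections for $J$, each of which can be realized with makespan at most $4.68\,C^*$. In particular, the integrality gap of* [CLP] *with setup costs is at most $4.68$.*

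*Proof* Let $\gamma_f$ be arbitrary real numbers. We show that some stable selection $\sigma$ for $J$ satisfies
$$\sum_{f\in\sigma}\gamma_f\le\sum_f\lambda_f\gamma_f.\tag{7}$$

Let $\bar\gamma_j=\sum_{f\in\mathcal F_j}\lambda_f\gamma_f$. For $f\in\mathcal F_j$ set $q_f=\psi\lambda_f$ if $\gamma_f\le\bar\gamma_j$, and $q_f=\lambda_f$ otherwise. Draw a selection $\sigma$ for $J$ with probability $q(\sigma)D(\sigma)/Z(J)$. It is always stable.

Fix a job $j$ and put $r_j=Z(J\setminus\{j\})/Z(J)$. For $f\in\mathcal F_j$,
$$\Pr[f\in\sigma]=\frac{q_f\,Z(J\setminus\{j\},f)}{Z(J)}.$$
By Lemma 7, this is at least $r_j\lambda_f$ if $\gamma_f\le\bar\gamma_j$, and at most $r_j\lambda_f$ otherwise. Therefore
$$\sum_{f\in\mathcal F_j}\Pr[f\in\sigma]\,(\gamma_f-\bar\gamma_j)\le r_j\sum_{f\in\mathcal F_j}\lambda_f(\gamma_f-\bar\gamma_j)=0 .$$
Summing over the jobs shows that (7) holds in expectation, and hence for some $\sigma$.

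Since $\gamma$ was arbitrary, no hyperplane separates $\lambda$ from the convex hull of the stable selections for $J$. Lemma 5 gives the bound on the makespan. Taking $\gamma_f=c_f$ gives a schedule of cost at most $c(\lambda)\le B$. □

*Remark 2* The proof uses only that a job runs on a subset of the machines of its selected configuration. Theorem 3 therefore holds when the cost of a job is any nondecreasing function of the set of machines it uses. It also holds when this set must belong to a given family closed under taking subsets, with $\mathcal F_j$ restricted accordingly.

## 5 An integrality gap larger than 2

Theorem 3 preserves the probability of each configuration, but it changes how a job is divided among the machines. The next instance exploits such changes.

Two jobs $P$ and $Q$ can each save time by using a common machine. The LP lets them use it without interfering. In a short schedule, $P$ can profit from it only by forcing $Q$ onto it as well. A third job $R$ turns the lost savings into an overload.

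**Theorem 4** *For every integer $k\ge500$ there is an instance without costs for which* [CLP] *is feasible with $C^*=1$, while every schedule has makespan at least $2.002-1/k$.*

*Proof* The instance has $k$ disjoint *blocks* and one *top job*. A block has machines $1,2,3,4$ and jobs $P,Q,R$. Each machine also has a *fixed job* that can run only there and takes the time shown in the last row below. The other entries are the pairs $(s_{ij},p_{ij})$, and a dash stands for an infinite setup time.

| | machine 1 | machine 2 | machine 3 | machine 4 |
|---|---|---|---|---|
| $P$ | $(0,\,5/4)$ | $(0,\,5)$ | $(15/16,\,0)$ | – |
| $Q$ | $(1,\,0)$ | $(0,\,16/3)$ | $(0,\,1)$ | – |
| $R$ | $(0,\,7/3)$ | – | $(0,\,7/4)$ | $(1,\,0)$ |
| fixed | $0.078$ | $0.72$ | $0.008$ | $0.002-1/k$ |

The top job can run only on machine 4 of any block, with setup time 1 and processing time 0. Scaling makes all finite times integral.

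To obtain a solution of [CLP], assign the top job to machine 4 of each block with weight $1/k$. Within each block use the following configurations.

| job | weight | $x^f$ | $t^f$ |
|---|---|---|---|
| $P$ | $0.9$ | $(0,0,1,0)$ | $(0,0,15/16,0)$ |
| $P$ | $0.1$ | $(4/5,1/5,0,0)$ | $(1,1,0,0)$ |
| $Q$ | $0.82$ | $(1,0,0,0)$ | $(1,0,0,0)$ |
| $Q$ | $0.18$ | $(0,3/16,13/16,0)$ | $(0,1,13/16,0)$ |
| $R$ | $0.998$ | $(0,0,0,1)$ | $(0,0,0,1)$ |
| $R$ | $0.002$ | $(3/7,0,4/7,0)$ | $(1,0,1,0)$ |

Each configuration takes time at most 1 on every machine. The four fractional loads are
$$
\begin{aligned}
0.078+0.1+0.82+0.002&=1,\\
0.72+0.1+0.18&=1,\\
0.008+0.84375+0.14625+0.002&=1,\\
(0.002-1/k)+0.998+1/k&=1.
\end{aligned}
$$

Now suppose that a schedule has makespan less than $2.002-1/k$. Consider a block in which the top job is set up. Job $R$ cannot also be set up on machine 4, so it runs entirely on machines 1 and 3.

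Let $\Phi$ be three times the load of machine 1 plus four times the load of machine 3. Then $\Phi<7\cdot2.002=14.014$. However it is split, $R$ contributes exactly 7 to $\Phi$. The fixed jobs contribute $0.266$. Thus $P$ and $Q$ together contribute less than $6.748$.

Let $\ell_P$ and $\ell_Q$ be the times they spend on machine 2, so that $\ell_P+\ell_Q<2.002-0.72=1.282$. If $P$ uses machine 3, it contributes at least $15/4$ to $\Phi$. Otherwise it spends time $5/4-\ell_P/4$ on machine 1. In either case it contributes at least $15/4-3\ell_P/4$. We distinguish three cases.

1. *$Q$ does not use machine 1.* Then it spends time $1-3\ell_Q/16$ on machine 3 and contributes $4-3\ell_Q/4$. Together, $P$ and $Q$ contribute at least $7.75-\frac34\cdot1.282=6.7885>6.748$.
2. *$Q$ uses machine 1 and $P$ uses machine 3.* Their setups alone contribute $3+15/4=6.75>6.748$.
3. *$Q$ uses machine 1 and $P$ does not use machine 3.* The load of machine 1 is at least $0.078+1+5/4-1.282/4=2.0075>2.002$.

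Each case is a contradiction. □

Every configuration in this solution takes time strictly between 0 and $C^*$ on at most one machine. It is therefore maximal in the sense of [7], and Theorem 4 applies to the finite LP defined there.

The gap of [CLP] thus lies between $2.002$ and $1+\phi$ without costs, and between $2.002$ and $4.68$ with setup costs. It remains open whether a budget increases the gap, and whether the bound of Theorem 3 can be attained in polynomial time.
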